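\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lrn}{\mathcal{L}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}{\hat\sigma}
\newcommand{\hw}{\hat w}
\newcommand{\alg}{\textsc{ChainEst}}
\newcommand{\maxent}{\textsc{SeqMaxEnt}}

\title{Selectivity Estimation without the Domain Size:\\
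The Littlestone Dimension Determines\\ Squared-Loss Regret on Static Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Panigrahi, and Roy showed that the selectivities of adversarially chosen
queries on a static database can be learned from feedback with total squared
error $O(\log k)$, where $k$ is the domain size. We identify the parameter that
replaces $\log k$. For every class of $0/1$ selection queries over any domain,
the optimal total squared error is $\Theta(d)$, where the Littlestone dimension
$d$ is the optimal number of mistakes when the database has a single row.

The upper bound comes from an explicit deterministic reduction to the
single-row problem. It needs no time horizon, and in round $t$ it uses
$(t+1)^{O(d)}$ operations and calls to a single-row learner. It also controls
relative error: with selectivities floored at $\tau$, the total relative loss
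is $O(d\log(e/\tau))$, and at most $O(d\log(e/\tau)/(\varepsilon^2\tau))$
queries ever have q-error $1+\varepsilon$ or more, for $0<\varepsilon\le1$. For
$d\ge2$ and $\tau\le1/4$, linear equalities over finite fields show that the
first bound is optimal, as is the second at $\varepsilon=1$. On finite domains
we further show that each query class has an entropy function of range $O(d)$
that can replace Shannon entropy in the maximum-entropy estimator. Within a
natural family of Bregman losses, such a function exists for all classes
exactly when the loss is bounded.
\end{abstract}

\section{Introduction}

A query optimizer must estimate the selectivity of a predicate before running
it, and it learns the true value afterwards. Self-tuning histograms and learned
estimators use this feedback to improve later estimates~\cite{isomer,hu}. When
the queries are drawn from a fixed distribution, there is a general account of
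what can be learned. Hu et al.~\cite{hu} showed that it is governed by the VC
dimension of the query class, however large the data domain is.

Shen, Panigrahi, and Roy~\cite{spr} recently removed the distributional
assumption by posing the problem as online learning. For a static database on
a domain of size $k$, their sequential maximum-entropy algorithm (\maxent) has
total squared error $O(\log k)$ on any query sequence of any length. This is
optimal for range and subset queries. For point queries they obtain a constant
by a different algorithm.

The domain size, however, is a poor measure of difficulty. It is unbounded for
strings and identifiers, and point queries show that it can be irrelevant. One
would like an online counterpart of the theorem of Hu et al.: a property of the
\emph{queries} that decides whether the total error is finite, and how large it
is. One would also like guarantees on \emph{relative} error, since plan quality
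depends on ratios of cardinalities~\cite{qerror}. This paper provides both.

\subsection{Database and Query Models}

Let $\X$ be a domain of possible rows, finite or infinite. A \emph{query} is a
function $v:\X\to\{0,1\}$, and $\Q$ is a class of queries known to the
estimator. A \emph{database} is a probability distribution $w$ on $\X$ under
which the queries are measurable. The selectivity of $v$ is
$\ip{v}{w}=\E_{x\sim w}[v(x)]$. If $|\X|=k$, the databases form the simplex
$\Delta_k$, and $\Q$ is an arbitrary subclass of the subset queries
of~\cite{spr}.

\subsection{The Online Learning Framework: Loss Functions and Regret}

In round $t=1,2,\dots$ the estimator receives $v_t\in\Q$, outputs
$\hs_t\in[0,1]$, and then sees the true selectivity $\sigma_t$. The database is
\emph{static} if $\sigma_t=\ip{v_t}{w}$ for one unknown $w$. It is
\emph{dynamic} if $w$ may change arbitrarily between rounds. The \emph{regret}
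is the estimator's total loss minus the total loss of the best fixed database.
In the static case it is simply the total loss.

Besides the squared loss $(\sigma-\hs)^2$ and the absolute loss $|\sigma-\hs|$,
we use two measures of relative error. For a floor $\tau\in(0,1]$, the
\emph{relative loss} and the \emph{q-error} are
\[
\Rel_\tau(\sigma,\hs)=\frac{(\sigma-\hs)^2}{\max(\sigma,\hs)+\tau},
\qquad
\mathrm{qerr}_\tau(\sigma,\hs)=
\frac{\max(\sigma,\hs,\tau)}{\max(\min(\sigma,\hs),\tau)}.
\]
The relative loss controls both the squared loss and the q-error. For
$0<\varepsilon\le1$,
\begin{equation}\label{eq:convert}
(\sigma-\hs)^2\le 2\,\Rel_1(\sigma,\hs),
\qquad\qquad
\mathrm{qerr}_\tau(\sigma,\hs)\ge1+\varepsilon
\;\Longrightarrow\;
\Rel_\tau(\sigma,\hs)\ge \varepsilon^2\tau/8 .
\end{equation}
For the implication, note that $M=\max(\sigma,\hs)$ exceeds $\tau$ and that
$|\sigma-\hs|\ge M\varepsilon/(1+\varepsilon)\ge M\varepsilon/2$.

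\subsection{One Row vs.\ a Whole Database}

If the database is a single row $x$, every selectivity is $0$ or $1$, and the
problem becomes online classification. A \emph{row learner} $\Lrn$ is a
deterministic map that takes a list of (query, bit) pairs and a new query, and
returns a bit. It has \emph{mistake bound} $d$ if, for every row $x$ and every
query sequence, it mispredicts $v_t(x)$ at most $d$ times when given the
earlier pairs $(v_s,v_s(x))$. On a list that fits no row, it may return either
bit.

Littlestone~\cite{littlestone} proved that the least possible mistake bound is
the \emph{Littlestone dimension} $\Ldim(\Q)$. This is the largest depth of a
complete binary tree with a query at each internal node, such that the answers
along every root-to-leaf path are those of some row. Some examples:
\begin{itemize}
\item[-] Point queries have dimension $1$. Range queries and subset queries on
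$k$ elements have dimension $\lfloor\log_2k\rfloor$.
\item[-] Conjunctions of equality predicates on $A$ attributes have dimension
at most $A$, whatever the attribute domains. Predict $1$ only when it is
implied by known values; each mistake reveals a new attribute.
\item[-] Linear equalities $a\cdot x=c$ on $\mathbb F^A$ have dimension at most
$A$, over any field $\mathbb F$. Maintain an affine subspace containing $x$,
and predict $1$ only when the equality holds on all of it; each mistake lowers
its dimension.
\item[-] Range queries on an infinite ordered domain have infinite dimension.
\end{itemize}
The single-row case gives an immediate lower bound.

\begin{observation}\label{obs:lower}
On static databases under squared loss, every (possibly randomized) estimator
has worst-case expected regret at least $\min(\Ldim(\Q),T)/4$ over $T$ rounds.
\end{observation}

\begin{proof}
Follow a uniformly random path in a tree as above, and let the database be a
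row that fits the path. Each answer is a fresh fair bit, so each round costs at
least $1/4$ in expectation.
\end{proof}

A general database looks much harder to learn. It may have infinitely many
rows, and the feedback only reports their average. Our main result is that
under squared loss it costs only a constant factor more.

\subsection{Overview of Results}

Table~\ref{tab:results} lists our bounds. Throughout, $d\ge1$, and we do not
optimize constants.

\begin{table}[h]
\centering\small
\caption{Bounds for \textbf{static} databases and classes with $\Ldim(\Q)=d$.
No upper bound depends on the domain or on the number of rounds. Lower bounds
assume enough rounds. Those marked $\dagger$ hold for a suitable class, given
$d\ge2$ and $\tau\le1/4$; the others hold for every class.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Measure}&\textbf{Lower Bound}&\textbf{Upper Bound}&\textbf{Algorithm}\\
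\hline
Squared loss & $d/4$ & $685\,d$ & \alg\\
 & (Observation~\ref{obs:lower}) & (Theorem~\ref{thm:main}) & \\
\hline
Relative loss & $\Omega(d\log(1/\tau))^\dagger$ & $O(d\log(e/\tau))$ & \alg\\
 & (Theorem~\ref{thm:rel-lower}) & (Theorem~\ref{thm:main}) & \\
\hline
Rounds with & $\Omega(d\log(1/\tau)/\tau)^\dagger$ & $O(d\log(e/\tau)/\tau)$ & \alg\\
$\mathrm{qerr}_\tau\ge2$ & (Theorem~\ref{thm:rel-lower}) & (Theorem~\ref{thm:main}) & \\
\hline
Bounded regular Bregman & $\Omega_\psi(d)$ & $O_\psi(d)$ & \maxent\ with\\
loss $D_\psi$, finite domain & (Proposition~\ref{prop:breg-lower}) &
(Theorem~\ref{thm:entropy}) & a new entropy\\
\hline
\end{tabular}
\end{table}

The first row gives a dichotomy. Under squared loss, the optimal static regret
stays bounded if $\Ldim(\Q)$ is finite and grows linearly in $T$ otherwise. It
explains both squared-loss rates for static databases in~\cite{spr}. It also
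gives new rates: conjunctions of equalities on $A$ attributes with $n$ values
each have regret $O(A)$, rather than $O(A\log n)$, and $n$ may be infinite.

For dynamic databases, the same tools give an explicit algorithm with the
optimal $O(\sqrt{dT})$ regret under absolute loss. On finite domains they give
regret $O(d+\sqrt{dL})$ under squared loss, where $L$ is a known bound on the
loss of the best fixed database.

The standard reduction from a mistake bound to experts~\cite{bps} leads to
$O(d\log T)$ for the static losses above, so it does not give finite total
loss. For squared loss on a finite domain, the \emph{existence} of an $O(d)$
estimator can also be derived by combining two general
theorems~\cite{alon,gsj}. That route takes time exponential in the domain size
and does not give the relative-error bounds. We discuss it in
Section~\ref{sec:related}. Our proofs use neither theorem.

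\subsection{Overview of Techniques}

\begin{enumerate}
\item \textbf{Chaining lazy copies of the row learner
(Lemma~\ref{lem:chain}).}
To imitate a row exactly, one must guess the $d$ times at which $\Lrn$ errs.
This costs $d\log T$ bits. A \emph{lazy} copy of $\Lrn$ is corrected only at a
random fraction of its errors, and it is much cheaper to guess. We use a
hierarchy of such copies. In a step of size $b$, the copy at level $j$ is
corrected with probability $4^jb^2$. Its description cost then grows only
linearly in $j$, while its error, weighted by $b^2$, decays as $4^{-j}$. One
weighted-experts forecaster per level learns the difference between consecutive
copies, and the costs of all levels have a finite sum.

\item \textbf{Choosing the step size after the feedback
(Theorem~\ref{thm:main}).}
Each step size $b$ has its own forecast. The natural step size is about the
error, which is unknown when the estimate is due. Treating each size separately
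would cost $d$ for every scale. In our hierarchy all sizes draw on one budget.
We compute, for each possible answer, the most budget that any step could use
up, and we predict the answer for which this is smallest. Whatever answer
arrives, some step then uses up budget proportional to the loss.

\item \textbf{An entropy of range $O(d)$ (Theorem~\ref{thm:entropy}).}
Applying the forecaster to random signs bounds how much the selectivities of a
database-valued martingale can fluctuate. The largest possible fluctuation from
a given starting point has the concavity property of Shannon entropy that
\maxent\ needs.

\item \textbf{The logarithm in the relative bound
(Theorem~\ref{thm:rel-lower}).}
A table of about $1/\tau$ random points over a field of size about $1/\tau$
holds $\Theta(d\log(1/\tau)/\tau)$ bits. A random linear equality reveals
$O(1)$ of them. Until a constant fraction is revealed, no estimator can
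reliably tell whether the next query is empty.
\end{enumerate}

\smallskip\noindent\textbf{Summary of Contributions.}
We give (i) a characterization of static squared-loss regret for every class of
selection queries, attained by an explicit algorithm; (ii) relative-error and
q-error guarantees that are free of the domain size and the horizon, with lower
bounds; and (iii) a replacement for Shannon entropy whose range depends only on
the Littlestone dimension.

\section{Static Databases}\label{sec:static}

Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:entropy} the
entropy. Sections~\ref{sec:rel-lower} and~\ref{sec:time} give lower bounds on
relative loss and on running time. For $\tau\in(0,1]$ we write
\[
R_\tau=d\,\bigl(32+6\ln(1/\tau)\bigr).
\]

\subsection{Upper Bound under Squared and Relative Loss: The \alg\ Algorithm}
\label{sec:alg}

Fix $\tau$ and a row learner $\Lrn$ with mistake bound $d$. The algorithm keeps
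a sequence of \emph{steps}. Step $s$ consists of a query $q_s\in\Q$, an integer
$J_s\ge1$, and a sign $\xi_s\in\{-1,1\}$. Its size is $b_s=2^{-J_s}$, and we
put $g_s=\xi_sb_s$.

\smallskip\noindent\textbf{Copies of the row learner.}
For a set $F$ of at most $d$ step indices, define bits $f_F(s)$ recursively.
The bit $f_F(s)$ is the prediction of $\Lrn$ on $q_s$ given the list
\[
\bigl(\,(q_u,\;1-f_F(u))\;:\;u\in F,\ u<s\,\bigr).
\]
Thus copy $F$ is told that it was wrong at the steps in $F$, and it is told
nothing else. The \emph{prior} $\pi$ generates $F$ by scanning the steps in
order. While $|F|<d$, it includes step $s$ with probability
$\rho_s=\tau b_s^2/24$.

\smallskip\noindent\textbf{Levels.}
Each level $j\ge0$ has a set of experts $e$, a prior $\pi_j$, and values
$h_e(s)\in\{-1,0,1\}$.
\begin{itemize}
\item[-] At level $0$, an expert is a set $e=F$, with $\pi_0=\pi$ and
$h_e(s)=f_F(s)$.
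\item[-] At level $j\ge1$, an expert is a pair $e=(F,F')$, with
$\pi_j=\pi\otimes\pi$ and $h_e(s)=f_F(s)-f_{F'}(s)$.
\end{itemize}
Level $j$ is \emph{active} at step $s$ if $j\le J_s$. Its learning rate is
$\eta_j=2^{j-1}$, so $|\eta_jg_s|\le1/2$ whenever it is active. Define
\begin{equation}\label{eq:forecast}
W_j(e,s)=\prod_{u<s:\,J_u\ge j}\bigl(1+\eta_jg_uh_e(u)\bigr),\qquad
y_j(s)=\frac{\E_{e\sim\pi_j}[W_j(e,s)\,h_e(s)]}{\E_{e\sim\pi_j}[W_j(e,s)]},\qquad
Y_J(s)=\sum_{j=0}^{J}y_j(s).
\end{equation}
These quantities involve only the part of $F$ and $F'$ before step $s$. Hence
\emph{all} the forecasts $Y_1(s),Y_2(s),\dots$ are determined by $q_s$ and the
earlier steps. They do not depend on $J_s$ or $\xi_s$.

\begin{algorithm}[h]
\caption{Chained Estimation (\alg)}\label{alg:chain}
\begin{algorithmic}[1]
\State \textbf{Initialize:} an empty sequence of steps
\For{$t=1,2,\dots$}
\State \textbf{Forecast:} receive $v_t$. Taking it as the query of the next
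step, compute $Y_1,\dots,Y_{m_t}$ by~\eqref{eq:forecast}, where
$m_t=\lceil\log_2(4t)\rceil$
\State \textbf{Predict:} output a minimizer $\hs_t\in[0,1]$ of
\[
\gamma_t(\sigma)=\max\Bigl\{0,\ \max_{1\le J\le m_t}
\Bigl(2^{-J}|\sigma-Y_J|-\tfrac12\,4^{-J}(\sigma+\tau)\Bigr)\Bigr\}
\]
\State \textbf{Update:} observe $\sigma_t$. If $\gamma_t(\sigma_t)>0$, append
the step $\bigl(v_t,\,J,\,\mathrm{sign}(\sigma_t-Y_J)\bigr)$ for a $J$
attaining $\gamma_t(\sigma_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Q$ be a class of $0/1$ queries over any domain, with a row learner $\Lrn$
of mistake bound $d\ge1$, and let $\tau\in(0,1]$. For every static database and
every finite or infinite query sequence, \alg\ satisfies
\[
\sum_t\Rel_\tau(\sigma_t,\hs_t)\;\le\;\tfrac{32}{3}R_\tau+1
\;=\;O\bigl(d\log(e/\tau)\bigr).
\]
For all $\varepsilon\in(0,1]$ simultaneously, the number of rounds with
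$\mathrm{qerr}_\tau\ge1+\varepsilon$ is
$O(d\log(e/\tau)/(\varepsilon^2\tau))$. With $\tau=1$, the total squared loss
is at most $685\,d$. Round $t$ uses at most $t^d$ calls to $\Lrn$ and
$O((t+1)^{2d}\log(t+1))$ arithmetic operations.
\end{theorem}

The proof has two parts. The first is a budget shared by steps of all sizes.

\begin{lemma}\label{lem:chain}
For every finite sequence of steps and every database $w$,
\[
\sum_s\Bigl[\,g_s\bigl(\ip{q_s}{w}-Y_{J_s}(s)\bigr)
-\tfrac12\,b_s^2\bigl(\ip{q_s}{w}+\tau\bigr)\Bigr]\;\le\;R_\tau .
\]
\end{lemma}

\begin{proof}
The left side is affine in $w$, so it suffices to treat a single row $x$. Fix
$x$ and the whole sequence of steps. Put $B=\sum_sb_s^2$ and
$\ell=\ln(24/\tau)$. Write $\sum^{(j)}$ for a sum over the steps with
$J_s\ge j$.

\smallskip\noindent\emph{Step 1: one level.}
By~\eqref{eq:forecast}, an active step multiplies $\E_{\pi_j}W_j$ by
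$1+\eta_jg_sy_j(s)$. So the final weights $W_j$ satisfy
$\ln\E_{\pi_j}W_j\le\eta_j\sum^{(j)}g_sy_j(s)$. For any distribution $P$ on
experts, Jensen's inequality gives
$\ln\E_{\pi_j}W_j\ge\E_P\ln W_j-\KL(P\|\pi_j)$. Since $\ln(1+z)\ge z-z^2$ for
$|z|\le1/2$, we obtain
\begin{equation}\label{eq:prod}
\sum\nolimits^{(j)}g_s\bigl(\E_Ph_e(s)-y_j(s)\bigr)\;\le\;
\frac{\KL(P\|\pi_j)}{\eta_j}+\eta_j\sum\nolimits^{(j)}b_s^2\,\E_P\bigl[h_e(s)^2\bigr].
\end{equation}

\smallskip\noindent\emph{Step 2: lazy copies.}
For $j\ge0$, let $P_j$ generate $F$ by scanning the steps in order. If
$J_s\ge j$ and $f_F(s)\ne q_s(x)$, it includes $s$ with probability
$4^jb_s^2\le1$. Otherwise it omits $s$. The list given to $\Lrn$ then agrees
with $x$, and $\Lrn$ errs on every entry of it. Hence $|F|\le d$ always.

Let $\mu_j(s)=\Pr_{P_j}[f_F(s)\ne q_s(x)]$. Computing $\E|F|$ gives
\begin{equation}\label{eq:lazy-error}
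\sum\nolimits^{(j)}4^jb_s^2\,\mu_j(s)\;\le\;d .
\end{equation}
Next we bound $\KL(P_j\|\pi)$ by the chain rule. Once $|F|=d$, neither process
includes further steps. Before that, suppose $P_j$ includes $s$ with
conditional probability $r\in\{0,4^jb_s^2\}$. The step contributes
\[
r\ln\frac r{\rho_s}+(1-r)\ln\frac{1-r}{1-\rho_s}
\;\le\; r\,(\ell+j\ln4)+2\rho_s .
\]
The values $r$ have expected sum $\E|F|\le d$, so
\begin{equation}\label{eq:lazy-kl}
\KL(P_j\|\pi)\;\le\;d\,(\ell+j\ln4)+\tau B/12 .
\end{equation}

\smallskip\noindent\emph{Step 3: summing the levels.}
Let $\bar f_j(s)=\E_{P_j}f_F(s)$. For each step,
\begin{align*}
q_s(x)-Y_{J_s}(s)={}&\bigl(\bar f_0(s)-y_0(s)\bigr)
+\sum_{j=1}^{J_s}\bigl(\bar f_j(s)-\bar f_{j-1}(s)-y_j(s)\bigr)\\
&+\bigl(q_s(x)-\bar f_{J_s}(s)\bigr).
\end{align*}
We multiply by $g_s$, sum over $s$, and bound the three parts in turn.

For level $0$, apply~\eqref{eq:prod} with $P=P_0$. Here
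$\E_P[h_e(s)^2]\le q_s(x)+\mu_0(s)$. By~\eqref{eq:lazy-error}
and~\eqref{eq:lazy-kl}, the contribution is at most
\[
2d\ell+\frac{\tau B}{6}+\frac12\sum_sb_s^2q_s(x)+\frac d2 .
\]

For level $j\ge1$, apply~\eqref{eq:prod} with $P=P_j\otimes P_{j-1}$. Two bits
can differ only if one of them differs from $q_s(x)$, so
$\E_P[h_e(s)^2]\le\mu_j(s)+\mu_{j-1}(s)$. The contribution is at most
\[
2^{1-j}\Bigl(2d\ell+(2j-1)\,d\ln4+\frac{\tau B}{6}\Bigr)+2^{j-1}\cdot5d\,4^{-j}.
\]
Since $\sum_{j\ge1}2^{1-j}=2$ and $\sum_{j\ge1}(2j-1)2^{1-j}=6$, these levels
together contribute at most $4d\ell+6d\ln4+\tau B/3+5d/2$.

For the last part, note that $4^jb_s^2=1$ when $J_s=j$.
So~\eqref{eq:lazy-error} gives $\sum_{s:J_s=j}\mu_j(s)\le d$. The contribution
is at most $\sum_sb_s\,\mu_{J_s}(s)\le\sum_{j\ge1}2^{-j}d=d$.

The total is at most
$6d\ell+(4+6\ln4)\,d+\frac12\sum_sb_s^2(q_s(x)+\tau)$. Finally,
$6\ln24+4+6\ln4<32$.
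\end{proof}

The second part shows that a large loss forces a large use of the budget. It
holds whatever the values of the forecasts are.

\begin{lemma}\label{lem:round}
In every round, $\Rel_\tau(\sigma_t,\hs_t)\le\frac{32}3\gamma_t(\sigma_t)+\frac1{2t^2}$.
\end{lemma}

\begin{proof}
Assume $\sigma_t\neq\hs_t$. Let $K=\max(\sigma_t,\hs_t)+\tau\le2$ and
$u=|\sigma_t-\hs_t|/(2K)<1/2$. The loss equals $4Ku^2$. Let $b=2^{-J}$ be the
power of two in $(u/2,u]$.

If $J>m_t$, then $u<2b\le2^{-m_t}\le1/(4t)$, and the loss is at most
$1/(2t^2)$.

If $J\le m_t$, then one of $\sigma_t$ and $\hs_t$ is at distance at least $Ku$
from $Y_J$. Since $\hs_t$ minimizes $\gamma_t$,
\[
\gamma_t(\sigma_t)=\max\{\gamma_t(\sigma_t),\gamma_t(\hs_t)\}
\;\ge\;bKu-\tfrac12b^2K\;\ge\;\tfrac38Ku^2
\;=\;\tfrac3{32}\,\Rel_\tau(\sigma_t,\hs_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:chain} holds for every sequence of steps, including one chosen
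in response to the feedback. Apply it to the true database and the steps
appended in the first $T$ rounds. The term of the step appended in round $t$ is
exactly $\gamma_t(\sigma_t)$, and $\gamma_t(\sigma_t)=0$ if no step is
appended. Hence $\sum_{t\le T}\gamma_t(\sigma_t)\le R_\tau$ for every $T$. Now
sum Lemma~\ref{lem:round} and use $\sum_t1/(2t^2)<1$. The squared-loss and
q-error bounds follow from~\eqref{eq:convert}.

Before round $t$ there are at most $t-1$ steps, and so at most $t^d$ sets $F$.
Each needs one call to $\Lrn$. The algorithm maintains the prior mass and the
weight of each of at most $(t+1)^{2d}$ experts on each of $m_t+1$ levels. The
function $\gamma_t$ is a maximum of $2m_t+1$ affine functions of one variable,
so minimizing it fits within the stated bound.
\end{proof}

\subsection{Upper Bound under Bregman Losses: An Entropy of Range $O(d)$}
\label{sec:entropy}

The estimates of \alg\ need not come from a database. In contrast, \maxent\
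always answers from a database that agrees with all past feedback. We now show
that this property can be kept on a finite domain $\X=[k]$, by changing only
the entropy. The argument covers a whole family of losses.

Call a continuous function $\psi:(0,1]\to(0,\infty)$ \emph{regular} if
$p\,\psi(p)$ is nondecreasing. Let $\phi$ be a function with $\phi''=\psi$. It
extends continuously to $[0,1]$, because $\psi(p)\le\psi(1)/p$. The associated
\emph{Bregman loss} is
\[
D_\psi(\sigma,\hs)=\phi(\sigma)-\phi(\hs)-\phi'(\hs)(\sigma-\hs).
\]
It is bounded exactly when $\int_0^1\psi<\infty$. The choice $\psi=2$ gives the
squared loss. The choice $\psi(p)=1/(p+\tau)$ gives a loss that is at least
$\Rel_\tau/2$. The choice $\psi(p)=1/p$ gives the unbounded loss
$\sigma\ln(\sigma/\hs)-\sigma+\hs$.

\begin{definition}
A \emph{$\psi$-entropy of range $R$} for $\Q$ is an upper semicontinuous
function $H:\Delta_k\to[0,R]$ such that $w\mapsto H(w)+\phi(\ip vw)$ is concave
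for every $v\in\Q$.
\end{definition}

This abstracts a property of Shannon entropy: subtracting the entropy of the
bit $v(x)$ leaves a conditional entropy, which is still concave. Given $H$, the
algorithm \maxent\ of~\cite{spr} reads as follows. Let $\mathcal C_t$ be the
set of databases that agree with the feedback before round $t$. Choose $\hw_t$
maximizing $H$ over $\mathcal C_t$, and predict $\hs_t=\ip{v_t}{\hw_t}$.

\begin{theorem}\label{thm:entropy}
Let $\Q$ be a class of $0/1$ queries on a finite domain with
$\Ldim(\Q)=d\ge1$. For every regular $\psi$ with $\int_0^1\psi<\infty$, the
class has a $\psi$-entropy of range
\[
R=d\Bigl(171\,\psi(1)+32\int_0^1\psi(p)\,dp\Bigr).
\]
With this entropy, \maxent\ satisfies $\sum_tD_\psi(\sigma_t,\hs_t)\le R$ for
every static database and every query sequence.
\end{theorem}

For example, $\psi(p)=1/(p\ln^2(e/p))$ is regular and has integral $1$. It
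weights small selectivities almost as heavily as $1/p$ does, and it needs no
floor.

A \emph{splitting tree} is a finite complete binary tree with a database at
each node and a query at each internal node. Each parent's database is the
average of its children's. Follow a uniformly random path from the root, and
let $w_0,\dots,w_n$ be the databases on it. Let $v_t$ be the query at
$w_{t-1}$. Put $p_t=\ip{v_t}{w_{t-1}}$, and write
$\ip{v_t}{w_t}=p_t+\xi_t\delta_t$. Here $\delta_t\in[0,p_t]$ is determined by
the node at $w_{t-1}$, and $\xi_t$ is a fresh uniform sign.

\begin{lemma}\label{lem:fluct}
For every splitting tree and every $\tau\in(0,1]$,
$\displaystyle\ \E\sum_t\frac{\delta_t^2}{p_t+\tau}\le\frac83R_\tau$.
\end{lemma}

\begin{proof}
Run the forecaster~\eqref{eq:forecast} along the path, using a row learner with
mistake bound $d$. At a node with $\delta_t>0$, let
$u_t=\delta_t/(p_t+\tau)<1$. Take a step with query $v_t$, sign $\xi_t$, and
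size $b_t$ equal to the power of two in $(u_t/2,u_t]$. Apply
Lemma~\ref{lem:chain} to the leaf database $w_n$ and take expectations.

Condition on the path up to $w_{t-1}$. The size $b_t$ and the forecast are then
fixed, so the product of $\xi_tb_t$ with the forecast has mean zero. Since
$(w_t)$ is a martingale, $\xi_t\ip{v_t}{w_n}$ has mean $\delta_t$ and
$\ip{v_t}{w_n}$ has mean $p_t$. The term of this step therefore has conditional
mean
\[
b_t\delta_t-\tfrac12b_t^2(p_t+\tau)\;\ge\;\tfrac38u_t^2(p_t+\tau)
\;=\;\frac38\cdot\frac{\delta_t^2}{p_t+\tau}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pyth}
Let $\int_0^1\psi<\infty$, and let $\Phi$ be a $\psi$-entropy plus a linear
function. If $\hw$ maximizes $\Phi$ over a convex set
$\mathcal C\subseteq\Delta_k$, then for all $w\in\mathcal C$ and $v\in\Q$,
\[
\Phi(\hw)-\Phi(w)\;\ge\;D_\psi\bigl(\ip vw,\ip v{\hw}\bigr).
\]
\end{lemma}

\begin{proof}
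Let $\hs=\ip v{\hw}$ and $z=\ip v{w-\hw}$. The function
$f(s)=\Phi(\hw+s(w-\hw))+\phi(\hs+sz)$ is concave on $[0,1]$. By this and the
maximality of $\hw$, every $s\in(0,1]$ satisfies
\[
f(1)-f(0)\le\frac{f(s)-f(0)}s\le\frac{\phi(\hs+sz)-\phi(\hs)}s .
\]
As $s\to0$ the right side tends to $\phi'(\hs)z$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Define the midpoint gap
\[
G_\psi(p,\delta)=\frac{\phi(p+\delta)+\phi(p-\delta)}2-\phi(p)
=\frac12\int_{-\delta}^{\delta}(\delta-|s|)\,\psi(p+s)\,ds .
\]
Let $H_0(w)$ be the supremum of $\E\sum_tG_\psi(p_t,\delta_t)$ over splitting
trees with root $w$.

\smallskip\noindent\emph{Range.}
For $\psi_\tau(p)=1/(p+\tau)$ we may take $\phi(p)=(p+\tau)\ln(p+\tau)$. Then
$\ln(1+z)\le z$ gives $G_{\psi_\tau}(p,\delta)\le\delta^2/(p+\tau)$.

The function $p\psi(p)$ is nondecreasing, and it tends to $0$ at $0$ because
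$\psi$ is integrable. So there is a measure $\nu$ on $(0,1]$ with
$\nu((0,p])=p\psi(p)$. It satisfies
\[
\psi(p)\le2\int\psi_\tau(p)\,d\nu(\tau),\qquad
\int d\nu=\psi(1),\qquad
\int\ln(1/\tau)\,d\nu(\tau)=\int_0^1\psi(p)\,dp,
\]
the last by Fubini's theorem. The gap is linear and monotone in $\psi$. So
Lemma~\ref{lem:fluct} gives $0\le H_0\le\frac{16}3\int R_\tau\,d\nu(\tau)\le R$.

\smallskip\noindent\emph{Concavity.}
Fix $v\in\Q$ and databases $w',w''$ with midpoint $w$. Take any trees rooted at
$w'$ and $w''$, and pad them to equal depth with trivial splits. Join them
under a root $w$ with query $v$. Taking suprema gives
\[
H_0(w)+\phi(\ip vw)\;\ge\;
\tfrac12\bigl[H_0(w')+\phi(\ip v{w'})\bigr]+\tfrac12\bigl[H_0(w'')+\phi(\ip v{w''})\bigr].
\]
A bounded midpoint-concave function on a segment is concave~\cite{bd}. Hence
$H_0+\phi(\ip v\cdot)$ is concave.

Let $H$ be the upper semicontinuous envelope of $H_0$. Taking this envelope
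preserves concavity and the range, and it commutes with adding a continuous
function. So $H$ is a $\psi$-entropy of range $R$.

\smallskip\noindent\emph{Regret.}
The sets $\mathcal C_t$ are nonempty, compact, convex, and nested, so the
maximizers $\hw_t$ exist. We have $\hw_{t+1}\in\mathcal C_t$ and
$\ip{v_t}{\hw_{t+1}}=\sigma_t$. Lemma~\ref{lem:pyth} gives
$D_\psi(\sigma_t,\hs_t)\le H(\hw_t)-H(\hw_{t+1})$, and the sum telescopes to at
most $R$.
\end{proof}

Neither the factor $d$ nor the boundedness of the loss can be dropped.

\begin{proposition}\label{prop:breg-lower}
Let $\psi$ be regular. For every class with $\Ldim(\Q)=d$, every estimator has
worst-case expected static regret at least $d\,G_\psi(\frac12,\frac12)>0$ under
$D_\psi$. If $\int_0^1\psi=\infty$, then the optimal static regret for point
queries, which have $d=1$, tends to infinity with $k$.
\end{proposition}

\begin{proof}
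If $\sigma$ is a bit with mean $p$, every prediction has expected loss at least
\[
\E\phi(\sigma)-\phi(p)=(1-p)\int_0^ps\,\psi(s)\,ds+p\int_p^1(1-s)\,\psi(s)\,ds .
\]
For the first claim, use the adversary of Observation~\ref{obs:lower}, where
$p=1/2$.

For the second, let the database be a uniformly random single row, and ask the
$k$ point queries in order. With probability $j/k$, the row has not been found
when $j$ queries remain. The next answer then has mean $1/j$. So the expected
loss is at least $\frac1k\sum_{j=1}^k\int_{1/j}^1(1-s)\psi(s)\,ds$, which tends
to infinity.
\end{proof}

\subsection{Lower Bound under Relative Loss: Linear Equalities}
\label{sec:rel-lower}

\begin{theorem}\label{thm:rel-lower}
For every $d\ge2$ and $\tau\le1/4$, there are a class on a finite domain with
$\Ldim(\Q)=d$ and a distribution over static databases and query sequences with
the following property. For every (possibly randomized) estimator, the expected
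number of rounds with $\mathrm{qerr}_\tau\ge2$ is at least
$d\ln(1/\tau)/(4096\,\tau)$. Consequently the expected total relative loss is
$\Omega(d\log(1/\tau))$.
\end{theorem}

\noindent\textbf{Construction.}
Let $m\ge4$ be the largest power of two that is at most $1/\tau$. Let
$\X=\mathbb F_m^d$, and let $\Q$ consist of the equalities $a\cdot x=c$ for all
$(a,c)\in\mathbb F_m^d\times\mathbb F_m$. We saw that $\Ldim(\Q)\le d$, and the
queries $x_i=0$ show that equality holds.

Put $n=m/4$ and $\Lambda=\ln(m^d/n)\ge4\ln2$. The database is uniform over a
table $S=(x^1,\dots,x^n)$ of independent uniform rows. Each query uses a fresh
uniform pair $(a,c)$. Such a query contains a given point with probability
$1/m$, and two given distinct points with probability $1/m^2$.

Fix a round $t$ with $t-1\le n\Lambda/4$. Let $S'$ be a second table, drawn
independently from the conditional law of $S$ given the first $t-1$ queries and
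answers.

\begin{lemma}\label{lem:far}
The expected number of distinct rows of $S$ that do not occur in $S'$ is at
least $n/4$.
\end{lemma}

\begin{proof}
Each count $n\sigma_s$ is a nonnegative integer with mean $1/4$. Its entropy is
at most that of the geometric law with this mean, which is below one nat. The
queries are independent of $S$, so data processing gives $I(S;S')\le t-1$.
Since the rows are independent, $\sum_iI(x^i;S')\le t-1$.

If $x^i$ were independent of $S'$, it would lie in $S'$ with probability at
most $e^{-\Lambda}$. Data processing for this event gives
$I(x^i;S')\ge\Lambda\Pr[x^i\in S']-\ln2$. Therefore
\[
\sum_i\Pr[x^i\in S']\;\le\;\frac{t-1+n\ln2}{\Lambda}\;\le\;\frac n2 .
\]
The expected number of rows that repeat an earlier row is at most
$n^2/(2m^d)\le1/32$. Finally, $n/2-1/32\ge n/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel-lower}]
Let $Z$ and $Z'$ indicate that $v_t$ contains a row of $S$ and of $S'$,
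respectively. The query $v_t$ is independent of $(S,S')$. Given the two tables,
a point $x\in S\setminus S'$ is the only point of $S\cup S'$ in $v_t$ with
probability at least $\frac1m(1-\frac{2n}m)=\frac1{2m}$. These events are
disjoint for distinct $x$. By Lemma~\ref{lem:far},
\[
\Pr[Z=1,\ Z'=0]\;\ge\;\frac n{8m}=\frac1{32}.
\]
Let $\hat Z$ indicate that $\hs_t\ge1/(2n)$. Given everything the estimator has
seen, the tables $S$ and $S'$ are exchangeable. Hence
\[
\Pr[\hat Z\ne Z]=\tfrac12\bigl(\Pr[\hat Z\ne Z]+\Pr[\hat Z\ne Z']\bigr)
\ge\tfrac12\Pr[Z\ne Z']\ge\tfrac1{32}.
\]
If $\hat Z\ne Z$, there are two cases. Either $\sigma_t=0$ and
$\hs_t\ge1/(2n)$, or $\sigma_t\ge1/n$ and $\hs_t<1/(2n)$. As $1/(2n)\ge2\tau$,
the q-error is at least $2$ in both.

This applies to at least $n\Lambda/4$ rounds, so the expected count is at least
$n\Lambda/128$. We have $n\ge1/(8\tau)$. Also $m\ge\tau^{-1/2}$, so
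$\Lambda\ge(d-1)\ln m\ge\frac d4\ln(1/\tau)$. This proves the first claim. The
second follows from~\eqref{eq:convert}.
\end{proof}

\subsection{Lower Bound on Running Time}\label{sec:time}

\alg\ runs in polynomial time for each fixed $d$, given an efficient row
learner. It is unlikely that any such reduction is polynomial in $d$ as well.
This follows from an assumption and an encoding used by Daniely and
Vardi~\cite{dv}.

The \emph{local pseudorandom generator assumption} states that for every $s>1$
there are a constant $r$ and a predicate $P:\{0,1\}^r\to\{0,1\}$ with the
following property. Draw a uniform $z\in\{0,1\}^n$ and $n^s$ independent
uniform $r$-tuples $I$ of distinct indices. Then no randomized polynomial-time
algorithm, given the tuples, distinguishes the bits $P(z_I)$ from uniform bits
with advantage $1/3$.

\begin{proposition}
Under this assumption, for conjunctions of equalities on $A$ Boolean
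attributes, no estimator with time $\mathrm{poly}(A,t)$ in round $t$ has
expected static squared-loss regret $\mathrm{poly}(A)$ for all horizons.
\end{proposition}

\begin{proof}
Suppose the regret is at most $A^c$ with $c\ge1$, and take $s=c+1$. Use $A=rn$
attributes, indexed by $(j,i)\in[r]\times[n]$. The table has one row for each
$a\in P^{-1}(1)$. Its attribute $(j,i)$ equals $1$ exactly when $z_i=a_j$.

For a tuple $I$, ask whether the attributes $(1,I_1),\dots,(r,I_r)$ all equal
$1$. The selectivity is $P(z_I)/|P^{-1}(1)|$, so the feedback can be computed
from the challenge bits. Guess each bit by rounding $|P^{-1}(1)|\,\hs_t$. A
wrong guess costs squared loss at least $4^{-r-1}$. So $O(n^c)=o(n^s)$ guesses
are wrong in expectation. On uniform bits, about half of the guesses are wrong
with high probability. Counting wrong guesses thus distinguishes the two cases.
\end{proof}

\section{Dynamic Databases}

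We now let the database change arbitrarily and compare with the best fixed
database over $T$ rounds.

\begin{corollary}\label{cor:abs}
Let $\Q$ have a row learner with mistake bound $d\ge1$, and let $T$ be known.
Under absolute loss, the forecaster~\eqref{eq:forecast} with a fixed step size
yields a deterministic estimator with regret at most $17\sqrt{dT}$, within the
per-round cost of Theorem~\ref{thm:main} with $t=T$.
\end{corollary}

\begin{proof}
If $T\le128d$, the regret is at most $T\le17\sqrt{dT}$. Otherwise, take
$\tau=1$ and let $b=2^{-J}$ be the largest power of two that is at most
$\sqrt{32d/T}$. In round $t$, predict $Y_J(t)$ clipped to $[0,1]$. Then append
the step $(v_t,J,\xi_t)$, where $\xi_t$ is the sign of $\sigma_t-Y_J(t)$, with
ties broken arbitrarily. For every database $w$,
\[
|\sigma_t-\hs_t|-|\sigma_t-\ip{v_t}w|\;\le\;\xi_t\bigl(\ip{v_t}w-Y_J(t)\bigr).
\]
By Lemma~\ref{lem:chain}, the sum is at most
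$32d/b+bT\le3\sqrt{32dT}\le17\sqrt{dT}$.
\end{proof}

This rate is known to be achievable by a nonconstructive argument~\cite{alon}.
It is optimal for every class with $\Ldim(\Q)=d\le T$, by the
$\Omega(\sqrt{dT})$ lower bound of~\cite{bps}. That lower bound uses only
queries on which both answers occur, so a dynamic database can supply its
labels. In particular, range queries have dynamic absolute-loss regret
$\Theta(\sqrt{T\log k})$ for $T\ge\log_2k$, a case left open in~\cite{spr}.

Under squared loss, the entropy interpolates between the static and dynamic
settings.

\begin{corollary}
Let the domain be finite and $\Ldim(\Q)=d\ge1$. Suppose we are given $L>0$ such
that some fixed database has total squared loss at most $L$. Then there is an
estimator that always answers from a database and has regret $O(d+\sqrt{dL})$,
for any number of rounds.
\end{corollary}

\begin{proof}
Let $H$ be the entropy for $\psi=2$, of range $R=O(d)$. Let
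$\eta=\min(1/2,\sqrt{R/L})$ and $e_t=\sigma_t-\hs_t$. Define
$\Phi_t(w)=H(w)+2\eta\sum_{s\le t}e_s\ip{v_s}w$, and answer round $t$ from a
maximizer of $\Phi_{t-1}$. By Lemma~\ref{lem:pyth},
\[
\max\Phi_t\le\max\Phi_{t-1}+\max_{z\in\mathbb R}\bigl(2\eta e_t(\hs_t+z)-z^2\bigr)
=\max\Phi_{t-1}+2\eta e_t\hs_t+\eta^2e_t^2 .
\]
Summing gives $\sum_t2e_t(\ip{v_t}w-\hs_t)\le R/\eta+\eta\sum_te_t^2$ for every
$w$. By convexity, the left side is at least the regret against $w$. Also
$\sum_te_t^2\le L+\mathrm{Regret}$. Hence
$\mathrm{Regret}\le2(R/\eta+\eta L)\le4R+4\sqrt{RL}$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Selectivity Estimation from Feedback.}
Maximum-entropy histograms built from query feedback appear in
ISOMER~\cite{isomer}. The online model, the algorithm \maxent, and its
telescoping analysis are due to Shen, Panigrahi, and Roy~\cite{spr}. The last
step of Theorem~\ref{thm:entropy} is their argument with a different entropy.
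Their algorithm has two advantages over ours: it does not need to know $\Q$,
and it handles all $[0,1]$-valued linear queries. Hu et al.~\cite{hu} treat
i.i.d.\ queries. Anderson and Benedikt~\cite{ab} study when learnability passes
from a class to its mixtures, and obtain a nonconstructive regret bound in the
agnostic online case.

\paragraph{Online Learning of Littlestone Classes.}
Copies of a row learner that are corrected at guessed times were introduced by
Ben-David, P\'al, and Shalev-Shwartz~\cite{bps}. There are about $T^d$ of them,
which gives $O(\sqrt{dT\log T})$ agnostic regret. Alon et al.~\cite{alon}
removed the logarithm by chaining fractional covers built from randomly
corrected copies, and then applying the minimax theorem; see also~\cite{bdr}.
Our lazy copies are modeled on theirs. The one-level
inequality~\eqref{eq:prod} is that of the Prod algorithm~\cite{cms}. Learning
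the links of a chain online goes back at least to Gaillard and
Gerchinovitz~\cite{gg}. The new elements of Section~\ref{sec:alg} are the
correction rate $4^jb^2$, which lets all step sizes share one budget; the
variance term $\ip qw+\tau$, which yields relative error; and the rule that
turns the family of forecasts into one estimate.

\paragraph{Optimal Regularizers.}
Defining a convex potential as a supremum over martingales is an idea of
Pisier~\cite{pisier}. Srebro, Sridharan, and Tewari~\cite{sst} used it to show
that mirror descent is optimal up to logarithmic factors. Gatmiry, Schneider,
and Jegelka~\cite{gsj} removed those factors in finite dimension, with
preprocessing exponential in the dimension. Applying their theorem to the bound
of~\cite{alon} gives a strongly convex regularizer of range $O(d)$. This
implies the case $\psi=2$ of Theorem~\ref{thm:entropy}, although we have not
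seen that consequence stated. The curvature of such a regularizer need not grow
at small selectivities. So it does not give the relative-error bounds or the
other losses of Theorem~\ref{thm:entropy}, nor does it give the algorithm of
Theorem~\ref{thm:main}.

\paragraph{Realizable Online Regression.}
Attias et al.~\cite{attias} express the optimal total loss of any real-valued
class through scaled Littlestone trees. Our prediction rule follows the same
pattern as their algorithm and Littlestone's. In their language, we evaluate
this quantity up to constants for the convex hull of any binary class under
squared loss. Doron-Arad, Mehalel, and Mossel~\cite{dmm} bound it by an
integral of covering numbers. Uniform covers cannot give our result, because
any two rows that some query separates are at distance $1$. The expression
$d\log(1/\tau)/(\varepsilon^2\tau)$ in Theorem~\ref{thm:main} parallels the
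sample complexity of relative approximations~\cite{lls}, with the Littlestone
dimension in place of the VC dimension.

\section{Conclusions and Future Work}

For selection queries on a static database, the optimal total squared error is
within a constant factor of the optimal number of mistakes on a single row. The
same parameter bounds relative error, with a logarithmic dependence on the
floor that is necessary in general. Several questions remain:
(i) whether the factor $1/\varepsilon^2$ in the q-error bound is optimal
jointly with $d$ and $\tau$;
(ii) whether the relative loss is always $O(d+\lambda\log(1/\tau))$, where
$\lambda$ is the VC dimension;
(iii) whether regret $O(d)$ can be achieved in time $2^{O(d)}\mathrm{poly}(t)$
per round, given a row learner; and
(iv) which combinatorial parameter plays the role of $d$ for real-valued linear
queries.

\end{document}
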